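# Disjoint Directed Cycles: Hardness and Integrality Gap Beyond the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed cycle packing problem asks for as many vertex-disjoint, or edge-disjoint, cycles as possible in a directed graph on $n$ vertices. Salavatipour and Verstraete proved that it is quasi-NP-hard to approximate within $\log^{1-\epsilon}n$ and that its standard linear program has integrality gap $\Omega(\frac{\log n}{\log\log n})$. We improve both bounds almost quadratically. Our main result is that, for some constant $\gamma>0$, neither version has a polynomial-time approximation with ratio $\gamma\frac{\log^2 n}{\log\log n}$ unless NP = ZPP. The same construction gives an unconditional integrality gap of $\Omega(\frac{\log^2 n}{\log\log n})$. Both results hold in digraphs of maximum degree three. Hence, if NP ≠ ZPP, packing directed cycles is strictly harder to approximate than its dual, the directed feedback vertex set problem.

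## 1 Introduction

For a directed graph $G$, let $\nu_v(G)$ be the maximum number of vertex-disjoint cycles and $\nu_e(G)$ the maximum number of edge-disjoint cycles. We refer to the two packing problems as VDC and EDC. Their standard linear programs put nonnegative weights on cycles, with total weight at most 1 through each vertex (for VDC) or edge (for EDC). The integrality gap is the largest ratio between the fractional and the integral optimum over $n$-vertex graphs. This paper gives lower bounds on the approximation ratio and on the integrality gap of both problems.

**Known results:** Krivelevich, Nutov and Yuster [12] gave an $O(\sqrt n)$-approximation for directed EDC and conjectured that the integrality gap is $\Omega(\sqrt n)$. Salavatipour and Verstraete [17] obtained the same ratio for directed VDC with capacities. For both problems they proved a gap of $\Omega(\frac{\log n}{\log\log n})$, and a hardness factor of $\log^{1-\epsilon}n$ unless NP has quasi-polynomial-time algorithms. They noted that a stronger assumption raises this factor to $\Omega(\frac{\log n}{\log\log n})$. The two papers were merged in [11], and we know of no better published lower bounds (see also the accounts in [10, 13]).

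In undirected graphs there are approximations with ratio $O(\sqrt{\log n})$ for EDC [12] and $O(\log n)$ for VDC [17]. Friggstad and Salavatipour [8] showed that both are quasi-NP-hard to approximate within $\log^{1/2-\epsilon}n$. Planar graphs admit constant ratios [18].

**Related results:** The dual of VDC is the feedback vertex set problem. In digraphs it has integrality gap $O(\log n\log\log n)$, by a theorem of Seymour [19], and an approximation algorithm with that ratio [5]. Reed, Robertson, Seymour and Thomas [16] bounded the size of a minimum feedback vertex set by a function of $\nu_v$. Polynomial bounds are known for half-integral packings [14], and one has recently been announced for integral packings [3].

**Our results:** We show that, for some $\gamma>0$, directed VDC and EDC cannot be approximated in polynomial time within $\gamma\frac{\log^2n}{\log\log n}$ unless NP = ZPP (Theorem 3). The reduction is randomized and, unlike that of [17], has polynomial size. The factor exceeds the ratios achievable for directed feedback vertex set and for undirected VDC. The bounds of [17] give neither separation. We also prove an integrality gap of $\Omega(\frac{\log^2n}{\log\log n})$, attained by half-integral solutions (Theorem 1). We do not settle the $\Omega(\sqrt n)$ conjecture.

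Our graphs have $L=\Theta(\frac{\log n}{\log\log n})$ levels, each contributing equally to the intended packing. An integral packing in a No-instance suffers two losses:

1. A level that is used substantially destroys nearly all cycles of the levels below it. This costs a factor of $L$.
2. The number of cycles through a single level is only an $O(1/\log n)$ fraction of the intended number.

The second loss must hold although these cycles may wander through the lower levels. We arrange for the lower levels to consist of wide bundles of parallel paths. A routing through them then takes few bits to describe, so a counting argument still applies.

Several ingredients come from earlier work. Grids in which paths cannot cross are the obstruction of [9], also used in [17]. Our tracks are a directed form of Thurston's train tracks with integer weights (see [15]). Random wiring is used to penalize unintended routes in [1, 8], and a recursive use of 3SAT gadgets for disjoint paths appears in [4]. The graph of Lemma 7 is a randomly sparsified product in the style of [2, 7].

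Logarithms are to base 2, and $[d]=\{1,\dots,d\}$. The degree of a vertex counts both ingoing and outgoing edges.

## 2 Tracks, Filters, and Mixers

A *track* $T$ is a directed multigraph without sources or sinks in which every edge $e$ has a positive integer *width* $w(e)$. At each vertex, the ingoing edges are linearly ordered and so are the outgoing edges. For a positive integer $r$, the track $rT$ is obtained by multiplying all widths by $r$.

A *circulation* is an integer vector $f$ with $0\le f\le w$ that is conserved at every vertex. Edge $e$ carries the *units* $(e,1),\dots,(e,f(e))$. At each vertex, list the ingoing units by the order of their edges and then by index, and list the outgoing units in the same way. The successor of the $j$th ingoing unit is the $j$th outgoing unit. The cycles of this permutation of the units are the *orbits* of $f$.

Let $\nu(T)$ be the largest number of orbits of a circulation, and put
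$$\bar\nu(T)=\sup_{r\ge1}\frac{\nu(rT)}{r}.$$
Let $\mu(T)$ be the largest size of a multiset of directed cycles that uses each edge $e$ at most $w(e)$ times. The orders play no role in $\mu$.

**Fact 1:** If we keep some orbits of a circulation, discard the others, and renumber the units on each edge in order, we get a circulation whose orbits are the kept ones. Also, $\nu(rT)\ge r\nu(T)$.

The first statement holds because a restriction of an order-preserving bijection preserves order. For the second, multiplying a circulation by $r$ replaces each orbit by $r$ parallel orbits.

**Lemma 1.** *From a track $T$ of total width $W$ one can construct, in time polynomial in $W$, a digraph $G(T)$ of maximum degree three on at most $2W^2$ vertices with $\nu_v(G(T))=\nu_e(G(T))=\nu(T)$. Moreover, $G(T)$ has $\mu(T)$ cycles that together use each vertex at most twice.*

*Proof.* Replace each edge $e$ by $w(e)$ ordered parallel edges, called wires. Replace each vertex by an acyclic grid with a row for each ingoing wire and a column for each outgoing wire, both in the given order. The grid edges are $(x,y)\to(x,y+1)$ and $(x,y)\to(x-1,y)$. The $x$th ingoing wire enters at $(x,1)$, and the $y$th outgoing wire leaves from $(1,y)$. The *hook* from $x$ to $y$ follows row $x$ to $(x,y)$ and then column $y$ to $(1,y)$.

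Suppose $x<x'$. If $y<y'$, the hooks from $x$ to $y$ and from $x'$ to $y'$ are disjoint. If $y>y'$, any two paths with these ends meet, since their ends alternate around the boundary of the planar grid. So the orbits of a circulation give vertex-disjoint cycles. Conversely, the wires used by a family of vertex-disjoint cycles define a circulation with one orbit for each cycle.

Given $\mu(T)$ cycles of $T$ that respect the widths, assign them distinct wires and route them along hooks. Each row and each column belongs to at most one hook, so each vertex is used at most twice.

Finally, as in [17], split each vertex into an edge whose tail takes the ingoing edges and whose head takes the outgoing edges. The degrees are now at most three, and two cycles are edge-disjoint exactly when they are vertex-disjoint. □

Define the *cost* of a nonnegative integer vector $f$ on the edges by
$$c(f)=\sum_e\bigl(1+2\log(1+f(e))\bigr),$$
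and put $c(T)=c(w)$. The next fact follows from $\sum_{i\ge1}\frac1{2i^2}<1$ and $1+rw\le r(1+w)$.

**Fact 2:** $\sum_f2^{-c(f)}\le1$, where $f$ ranges over all nonnegative integer vectors. Also, $c(rT)\le(1+2\log r)\,c(T)$.

A *filter* $S$ with $d$ ports is an acyclic track with dangling edges. Each port $p\in[d]$ has an input edge with no tail and an output edge with no head, both of width 1. We require that:

- $c(S)\le7d$ and all widths are at most $d$;
- there are $d$ directed paths, one from input $p$ to output $p$ for each $p$, that together use each edge $e$ at most $w(e)$ times.

A *flow* in a filter is defined like a circulation. Its units form *passes* from inputs to outputs, and a pass is *straight* if it enters and leaves by the same port. The filter is *transparent* if some flow in $S$ has $d$ straight passes. It is *opaque* if, for every $r$ and every flow in $rS$, at most $d/\log d$ ports have a straight pass.

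The simplest example is the *reversal filter*. It has one vertex, with inputs ordered $1,\dots,d$ and outputs ordered $d,\dots,1$. It is opaque, since at most one port can have a straight pass.

A *mixer* is made from two copies of a filter $S$ and two permutations $\pi_1,\pi_2$ of $[d]$. Add vertices $v_{0,i},v_{1,i},v_{2,i}$ for each $i\in[d]$. For $s=1,2$, the input edge of port $\pi_s(i)$ in copy $s$ gets the tail $v_{s-1,i}$, and the output edge of this port gets the head $v_{s,i}$. A mixer is attached to the rest of a track by one edge into each $v_{0,i}$ and one edge out of each $v_{2,i}$, all of width 1.

**Lemma 2.** *Let $d$ be sufficiently large, and let $T$ contain a mixer made from an opaque filter with $d$ ports. Choose $\pi_1,\pi_2$ independently and uniformly, with the rest of $T$ fixed. With probability at least $1-2^{-d}$, for every $r$ and every circulation in $rT$, at most $65\,r\,c(T)/\log d$ orbits meet the mixer.*

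*Proof.* The edge set of $T$ and its cost do not depend on the permutations, and $c(T)\ge12d$.

Fix a circulation in $rT$. Call the vertices $v_{s,i}$ and the input and output edges of the two filters *places*. Each place is visited at most $r$ times in total. At most $2rd/\log d$ orbits contain a straight pass in one of the two filters, and at most $rd/\log d$ orbits traverse the mixer more than $\log d$ times. Call the other orbits meeting the mixer *proper*, and suppose there are $tr$ of them. It suffices to show that $t\ge64c(T)/\log d$ is possible for at most a $2^{-d}$ fraction of the pairs $(\pi_1,\pi_2)$. We do this by giving such pairs short descriptions.

*Choosing a key.* A *site* is a number $i\in[d]$ or a port $(s,p)$ of one of the filters. The site of $v_{s,i}$ is $i$, and the site of an input or output edge is its port. The *link* $(s,i)$ is the unordered pair of sites $\{i,(s,\pi_s(i))\}$.

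One traversal of the mixer by a proper orbit visits seven places, with sites
$$i_0,\ (1,\pi_1(i_0)),\ (1,\pi_1(i_1)),\ i_1,\ (2,\pi_2(i_1)),\ (2,\pi_2(i_2)),\ i_2,$$
where $i_0\ne i_1$ and $i_1\ne i_2$. Concatenate these lists along the orbit. When a traversal ends at the site where the next one begins, merge those two entries. In the resulting periodic sequence, entries at distance one or two are distinct, and at least one of any two consecutive steps is a link.

Take a shortest segment $z_0,\dots,z_k$ with $k\ge1$ and $z_0=z_k$. Then $k\ge3$ and $z_0,\dots,z_{k-1}$ are distinct, so the steps of the segment are distinct as unordered pairs. Choose a link $(s,i)$ among these steps and call it the *key* of the orbit.

We have thus found a stretch of the orbit, from a visit $P$ to a visit $Q$, such that:

- $P$ and $Q$ have the same site;
- the stretch makes at most $7\log d$ moves from one place to the next;
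- it uses the key exactly once.

Let the orbit *mark* $v_{s-1,i}$, $v_{s,i}$ and the places of $P$ and $Q$.

*Sampling.* Keep each proper orbit independently with probability $1/(8r)$, and let $f$ be the circulation formed by the kept orbits (Fact 1). A kept orbit is *isolated* if no other kept orbit visits a place that it marks. Let $y$ be the number of isolated orbits.

At most $4r$ orbits visit the places marked by a given orbit, so $E[y]\ge t/16$. Also $E[f(e)]\le w(e)$, so $E[c(f)]\le c(T)$ by concavity. If $t\ge64c(T)/\log d$, some outcome therefore satisfies
$$\tfrac12\,y\log d-c(f)\ \ge\ c(T)\ \ge\ 12d. \tag{1}$$
Fix such an outcome, and let $Y$ be the set of keys $(s,i)$ of the isolated orbits. An orbit using the link $(s,i)$ visits $v_{s-1,i}$ or $v_{s,i}$. Hence no isolated orbit uses the key of another, and $|Y|=y$.

*Recovering the permutations.* Suppose we are given $f$, $Y$, and $\pi_s(i)$ for all $(s,i)\notin Y$. A visit is specified by a place and a unit index. From a visit we can follow its orbit in either direction as long as we meet no link of $Y$. Indeed, a move along a link preserves the index, and a move through a filter or through the rest of $T$ is determined by $f$.

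For $(s,i)\in Y$, consider the stretch whose key is $(s,i)$. Start at its visit to $v_{s-1,i}$ or $v_{s,i}$ at which it uses the key, and move away from the key until reaching $P$ or $Q$. Jump to the other of these two visits. Then continue in the same direction until reaching the other end of the key. This end has site $(s,\pi_s(i))$, so we learn $\pi_s(i)$, and we have crossed no link of $Y$.

A marked place is visited only by this orbit, so its indices are at most $\log d$. There are at most $2\log d$ choices for the starting visit, which also determines the direction. There are at most $3\log d$ choices for the target of the jump, and at most $(7\log d)^2$ for the lengths of the two walks. So each key is recovered from one of at most $300\log^4d$ descriptions.

*Counting.* Fix $f$ and $Y$ satisfying (1), and let $y_s$ be the number of keys in copy $s$. The values outside $Y$ can be chosen in $(d!)^2/(y_1!\,y_2!)$ ways. By (1), $y\ge24d/\log d$, so
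$$y_1!\,y_2!\ge y!/2^y\ge(y/6)^y\ge(d/\log d)^y.$$
The fraction of pairs $(\pi_1,\pi_2)$ described using $f$ and $Y$ is thus at most
$$\left(\frac{300\log^5d}{d}\right)^y\le d^{-y/2}\le2^{-c(f)-12d}.$$
Sum over the at most $2^{2d}$ sets $Y$, and over all $f$ using Fact 2. The total is below $2^{-d}$. The descriptions do not involve $r$, so this covers all $r$ at once. □

## 3 Integrality Gap and Hardness in Directed Graphs

We first prove the gap. The hardness proof will use the same construction with different building blocks.

**Theorem 1.** *Directed VDC and EDC have integrality gap $\Omega(\frac{\log^2n}{\log\log n})$, even in digraphs of maximum degree three and even for half-integral solutions.*

Let $L$ be a sufficiently large integer, let $\theta=L^{-3}$, and let $\Lambda\ge L^3$ be an integer. For an undirected graph $H$ and a positive integer $\alpha$, call the pair $(H,\alpha)$:

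- *admissible* if $H$ has a matching with $\alpha$ edges and $|V(H)|+|E(H)|\le\Lambda\alpha$;
- *loose* if $H$ has an independent set of size $\alpha$;
- *tight* if every independent set of $H$ has size at most $\theta\alpha$.

Each property is preserved when we take several disjoint copies of $H$ and multiply $\alpha$ by their number.

The construction starts from an admissible pair $(H_0,\alpha_0)$ and a multiple $d_0\ge2$ of $\alpha_0$. Put
$$h=\Lambda^4,\quad \beta=\Lambda^6,\quad D=\Lambda^7,\quad B=\lambda=\Lambda^{16},\quad d_j=\Lambda^{22j}d_0 .$$
It also needs a filter $S_j$ with $d_j$ ports for each $1\le j\le L$.

We build tracks $T_0,\dots,T_L$, where $T_0$ is empty. Each $T_j$ has a set of edges, called *gates*, that has total width $jd_j$ and meets every directed cycle. To describe step $j$, write
$$d'=d_{j-1},\quad d=d_j,\quad K=(j-1)d',\quad \alpha=\Lambda^6d',$$
and let $H$ consist of $\alpha/\alpha_0$ disjoint copies of $H_0$. Note that
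$$d=B\beta d'=\lambda\alpha\qquad\text{and}\qquad Kh\le\theta\alpha/8. \tag{2}$$

1. **Children.** Take $B$ copies of $\beta T_{j-1}$, called children and numbered $1,\dots,B$.

2. **Chains.** A *diamond* consists of two internally disjoint two-edge paths from an entry vertex to an exit vertex, ordered in the same way at both ends. A *chain* consists of an edge, $h$ diamonds and another edge in series, all edges having width $\beta$. Consider a gate $uv$ of a child, of width $\beta w$. Redirect it to a new vertex $u'$, and join $u'$ to $v$ by $w$ parallel chains. The chains are ordered in the same way at $u'$ and at $v$, and at $v$ they take the former position of the gate. Doing this for every gate gives each child $K$ chains.

3. **Labels.** Divide the children into consecutive groups of $D$. In each child of the first group, go through the diamonds chain by chain. Label each with an edge of $H$ chosen uniformly among those disjoint from the earlier labels in that child. Such an edge exists by (2) and admissibility. The other groups copy these labels. In a diamond labeled $xy$, call the two middle vertices an *$x$-crossing* and a *$y$-crossing*.

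4. **Lanes.** Add vertices $a$ and $b$. For each $x\in V(H)$, add a path of new edges of width $\lambda$, called *lane $x$*. It runs from $a$ to $b$ through all $x$-crossings in the order of the children, so it meets each child at most once. The lanes are ordered in the same way at $a$ and at $b$. At a crossing, the chain edge is first among the ingoing edges, and the lane edge is first among the outgoing edges.

5. **Mixer.** Add a mixer made from $S_j$ with fresh random permutations. Attach it by edges $bv_{0,i}$ and $v_{2,i}a$ of width 1, ordered by $i$ at $b$ and at $a$.

The gates of $T_j$ are the redirected gates of the children and the $d$ edges leaving $b$. Their total width is $B\beta K+d=jd$.

Only lane edges leave a child, and each leads to a later child or to $b$. So every closed walk either passes through $b$ and the mixer, or uses no lane edge and stays in one child. We call a walk or orbit of the second kind *internal*. By induction, an internal walk uses a gate, and it then traverses a whole chain. In particular, the gates of $T_j$ meet every cycle.

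If the lanes carry nothing at the crossings that a chain uses, then each of its diamonds preserves the order of the units. The parallel chains following a gate then also preserve this order. Together with Fact 1, this gives:

**Fact 3:** For any circulation in $rT_j$, each child contains at most $\nu(r\beta T_{j-1})$ internal orbits.

**Lemma 3.** *The following hold for every outcome of the random choices.*

*(i) $c(T_j)\le21d_j$, and all widths in $T_j$ are at most $d_j$.*

*(ii) $\mu(T_j)\ge jd_j$.*

*(iii) If $(H_0,\alpha_0)$ is loose and all the filters are transparent, then $\nu(T_j)\ge jd_j$.*

*Proof.* We use induction on $j$.

(i) The bound on the widths is immediate. The mixer and its attaching edges cost at most $20d$. By Fact 2, the edges inherited from $T_{j-1}$ cost at most $21d(1+2\log\beta)/\beta$. The chains and lanes have at most $8BKh+\Lambda\alpha\le9d/\Lambda$ edges, each costing $O(\log\Lambda)$. For large $L$, the last two contributions sum to at most $d$.

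(ii) Each child has $\beta\mu(T_{j-1})$ internal cycles that respect the widths. The port-to-port paths of the two filters, closed up through any $\alpha$ lanes, give $d$ more.

(iii) Let $I$ be an independent set of size $\alpha$ in $H$. Send $\lambda$ units along each lane of $I$, and send one unit straight through every port of both filters. The unit leaving $v_{2,i}$ is the $i$th at $a$ and at $b$, so it returns to $v_{0,i}$. This gives $d$ orbits.

In each child, take a circulation of $\beta T_{j-1}$ with at least $\beta K$ orbits, and distribute the flow of each gate among its chains. Every diamond has a crossing whose lane is not in $I$, because its label is an edge of $H$. Send the flow of the chain through that crossing. No crossing is now used by both a chain and a lane, so we have at least $d+B\beta K=jd$ orbits. □

For $X\subseteq V(H)$, call a chain *$X$-open* if none of its labels has both ends in $X$.

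**Lemma 4.** *Suppose $(H_0,\alpha_0)$ is tight. With probability at least $1-(2/\mathrm e)^{Dd'}$ over the labels of step $j$, for every $X\subseteq V(H)$ with $|X|\ge2\theta\alpha$, each group has at most $\theta Dd'$ chains that are $X$-open.*

*Proof.* It is enough to consider the first group. Fix $X$. A maximal matching of $H[X]$ leaves an independent set uncovered, so it has at least $\theta\alpha/2$ edges. By (2), the earlier labels in a child cover at most $\theta\alpha/4$ vertices. Hence, whatever the earlier choices, each label lies inside $X$ with probability at least
$$\frac{\theta\alpha/4}{\Lambda\alpha}\ge\frac1{4\Lambda^2}.$$
Each chain is therefore $X$-open with conditional probability at most $\exp(-\Lambda^2/4)$.

The group has at most $LDd'$ chains. The probability that more than $\theta Dd'$ of them are $X$-open is at most
$$2^{LDd'}\exp(-\theta Dd'\Lambda^2/4)\le\exp(-Dd'),$$
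since $\theta\Lambda^2\ge L^3$. There are at most $2^{\Lambda\alpha}=2^{Dd'}$ sets $X$, and the lemma follows. □

**Lemma 5.** *Suppose $(H_0,\alpha_0)$ is tight and all the filters are opaque. With probability $1-o(1)$ as $L\to\infty$,*
$$\nu(T_L)\le\left(\frac{1400}{\log d_0}+\frac3{L^2}\right)d_L .$$

*Proof.* The permutations of step $j$ are drawn after the rest of $T_j$ is fixed. So with probability $1-o(1)$ the conclusions of Lemmas 2 and 4 hold at all $L$ steps. Assume they do, and put $x_j=\bar\nu(T_j)/d_j$. We claim that
$$x_j\le\max\left\{x_{j-1}+3\theta,\ \frac{1400}{\log d_j}+\theta\right\}. \tag{3}$$
Since $x_0=0$, this implies the lemma.

Take a circulation in $rT_j$, and let $\Phi$ be its flow through $a$.

*Case 1: $\Phi<3\theta rd$.* Fewer than $3\theta rd$ orbits meet the mixer. By Fact 3, there are at most $B\nu(r\beta T_{j-1})\le rd\,x_{j-1}$ internal orbits. This gives the first term of (3).

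*Case 2: $\Phi\ge3\theta rd$.* By Lemmas 2 and 3(i), at most $1400rd/\log d$ orbits meet the mixer. It remains to count the internal orbits.

Fix a group, and let $U$ consist of $a$ and all children before that group. The edges entering $U$ are those entering $a$, and the edges leaving $U$ are one from each lane. So these lane edges carry total flow $\Phi$. Let $X$ be the set of lanes that carry at least $(D+1)r\beta$ as they leave $U$. The other lanes together carry at most
$$\Lambda\alpha(D+1)r\beta\le2\Lambda^{14}r\alpha\le\theta rd .$$
Each lane carries at most $r\lambda$, so $|X|\ge2\theta\alpha$.

The flow on a lane changes by at most $r\beta$ at a crossing, and a lane has at most $D$ crossings in the group. Hence, at every $x$-crossing of the group with $x\in X$, the outgoing lane edge carries at least $r\beta$ units. At most $r\beta$ units arrive on the chain, and they come first in the ingoing order. All of them therefore leave on the lane.

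It follows that an internal orbit in this group can traverse only $X$-open chains. Every internal orbit traverses a chain, and a chain is traversed by at most $r\beta$ orbits. By Lemma 4, the $B/D$ groups together have at most
$$\frac BD\cdot\theta Dd'\cdot r\beta=\theta rd$$
internal orbits. This gives the second term of (3). □

Let $G=G(T_L)$, and let $n$ be its number of vertices. By Lemmas 1 and 3, $G$ has a half-integral packing of value at least $Ld_L/2$, and
$$d_L\le n\le2(21d_L^2)^2 . \tag{4}$$

**Proof of Theorem 1:** Let $H_0$ be the complete graph on $2L^3$ vertices, and take $\alpha_0=L^3$, $\Lambda=3L^3$ and $d_0=L^L$. The pair $(H_0,\alpha_0)$ is admissible and tight. Use reversal filters at all levels.

By Lemmas 1 and 5, some outcome has $\nu_v(G)=\nu_e(G)=O(\frac{d_L}{L\log L})$. The gap is therefore $\Omega(L^2\log L)$. By (4), $\log n=\Theta(L\log L)$, so this is $\Omega(\frac{\log^2n}{\log\log n})$. Adding isolated vertices extends the bound to all large $n$. □

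For the hardness result we need a graph $H_0$ and filters whose behavior depends on the satisfiability of a formula. Both come from the following form of the PCP theorem.

**Theorem 2.** *[6] There is a constant $\eta>0$ with the following property. Let $\varphi$ be a CNF formula in which every clause has three distinct variables and every variable occurs in exactly five clauses. It is NP-hard to distinguish between these cases:*

1. *(Yes-instance) $\varphi$ is satisfiable.*
2. *(No-instance) Every assignment satisfies at most a $1-\eta$ fraction of the clauses.*

Fix such a formula $\varphi$ with $m$ clauses, where $m$ is large, and put $L=\lceil\log m/\log\log m\rceil$.

Let $\psi$ be a union of variable-disjoint copies of $\varphi$, with $m'$ clauses in total. Given $0<\epsilon<1$, put $k=\lceil\eta^{-1}\ln(12/\epsilon)\rceil$, and let $\kappa\ge k/\epsilon$ be an integer. A *random $(\psi,\epsilon,\kappa)$-table* has $g=\kappa m'$ rows and $k$ independent columns. Each column is a uniformly random arrangement of the clauses of $\psi$, with every clause appearing $\kappa$ times. Assignments $\sigma_1,\dots,\sigma_k$ *satisfy* a row if, for every $s$, $\sigma_s$ satisfies the entry of that row in column $s$.

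**Lemma 6.** *If $\varphi$ is a No-instance, then with probability at least $1-2^{-\epsilon g}$ every choice of $\sigma_1,\dots,\sigma_k$ satisfies fewer than $\epsilon g$ rows.*

*Proof.* Let $y=\lceil\epsilon g\rceil$. The formula $\psi$ has fewer than $m'$ variables, so there are at most $2^{km'}\le2^y$ choices of the assignments. There are at most $(3/\epsilon)^y$ sets of $y$ rows. Given assignments satisfy $y$ given rows with probability at most $(1-\eta)^{ky}\le(\epsilon/12)^y$. The product of these three bounds is $2^{-y}$. □

**Lemma 7.** *There are integers $\Lambda$ and $\alpha_0$, with $L^3\le\Lambda\le L^{O(1)}$, $m\mid\alpha_0$ and $\alpha_0\le mL^{O(1)}$, for which an admissible pair $(H_0,\alpha_0)$ can be sampled in polynomial time. For a Yes-instance the pair is always loose. For a No-instance it is tight with probability at least $1-2^{-m}$.*

*Proof.* Take a random $(\varphi,\theta,\kappa)$-table with $\kappa=\lceil k/\theta\rceil$, and let $\alpha_0=\kappa m$ be its number of rows. Here $k=O(\log L)$. A vertex of $H_0$ is a row together with a choice of one literal from each of its entries. Two vertices are adjacent if they belong to the same row or choose complementary literals in some column.

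There are $3^k\alpha_0$ vertices, each of degree at most $3^k(1+5\kappa k)$. One edge from each row gives a matching of size $\alpha_0$. So the pair is admissible with $\Lambda=9^k(2+5\kappa k)$.

If $\varphi$ is satisfiable, choosing true literals gives an independent set with a vertex in every row. Conversely, the literals chosen by an independent set are consistent within each column. Its rows are distinct and are all satisfied by some $\sigma_1,\dots,\sigma_k$. Now apply Lemma 6. □

Take this pair and put $d_0=\alpha_0$. Then $m\le d_0$ and $d_L=\Lambda^{22L}d_0=m^{O(1)}$. For each $d=d_j$ with $1\le j\le L$ we have
$$\Lambda^2m\mid d\qquad\text{and}\qquad\log^2d\le\Lambda\le(\log d)^{O(1)}. \tag{5}$$

**Lemma 8.** *For each such $d$, a filter with $d$ ports can be sampled in polynomial time. For a Yes-instance it is always transparent. For a No-instance it is opaque with probability at least $1-d^{-1/2}$.*

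*Proof.* Let $\psi$ consist of $d/(\Lambda^2m)$ copies of $\varphi$, and let $\epsilon=1/(2\log d)$. Then $k=O(\log\log d)$, so $\Lambda\ge k/\epsilon$ by (5). Take a random $(\psi,\epsilon,\Lambda)$-table. It has $g=d/\Lambda$ rows.

The filter has vertices $u_{s,i}$ for $0\le s\le k$ and $i\in[g]$, and a vertex $x_s$ for each variable $x$ of $\psi$ and each column $s$. For every literal in row $i$ and column $s$, with variable $x$, add the edges
$$u_{s-1,i}\to x_s\to u_{s,i},$$
both of width $\Lambda$. At $x_s$, positive literals come first among the ingoing edges, and negative literals come first among the outgoing edges. Edges of the same sign are ordered by row.

Each row $i$ receives $\Lambda$ ports. Their input edges enter $u_{0,i}$ and their output edges leave $u_{k,i}$, in the same order. The remaining orders are arbitrary.

The cost is $6d+6kg(1+2\log(1+\Lambda))$, which is at most $7d$ by (5). Following one literal in each entry of a row gives the required paths for the ports of that row. So this is a filter.

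If $\varphi$ is satisfiable, fix a satisfying assignment of $\psi$ and send the $\Lambda$ units of each row through one true literal of each of its entries. Only one sign is used at each $x_s$, so all passes are straight.

Now let $\varphi$ be a No-instance, and consider any flow in any multiple of the filter. A straight pass visits vertices $u_{0,i_0},\dots,u_{k,i_k}$ with $i_0=i_k$. We treat separately the passes that stay in one row and those that do not.

A pass that stays in one row uses, in each column, both edges of one literal. Two such passes cannot use complementary literals at $x_s$, because the positive one would enter before the negative one and leave after it. So the rows of all these passes are satisfied by some $\sigma_1,\dots,\sigma_k$. If the conclusion of Lemma 6 holds, there are fewer than $\epsilon g$ such rows.

For the other passes, call two distinct rows *neighbors in column $s$* if their entries in that column share a variable. A row has at most $15\Lambda$ neighbors in a column, and two given rows are neighbors there with probability at most $15\Lambda/(g-1)$. Call row $i$ *returning* if, for some $s$, it has a neighbor $i'$ in column $s$ such that $u_{s-1,i'}$ is reachable from $u_{0,i}$. This property depends only on the table. A straight pass that changes rows starts in a returning row, as its last change of row shows.

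At most $(16\Lambda)^{s-1}$ vertices $u_{s-1,i'}$ are reachable from $u_{0,i}$, and the set of these vertices is independent of column $s$. The expected number of returning rows is therefore at most $2k(16\Lambda)^k$, which is $d^{o(1)}$ by (5). Since $\epsilon g=d^{1-o(1)}$, Markov's inequality shows that there are at most $\epsilon g$ returning rows with probability at least $1-d^{-2/3}$.

Both events hold with probability at least $1-d^{-1/2}$. When they do, every flow has straight passes in at most $2\epsilon g$ rows, and hence at no more than $2\epsilon g\Lambda=d/\log d$ ports. □

**Theorem 3.** *There is a constant $\gamma>0$ such that, unless NP = ZPP, neither directed VDC nor directed EDC has a polynomial-time approximation with ratio $\gamma\frac{\log^2n}{\log\log n}$. This holds even in digraphs of maximum degree three.*

*Proof.* Given $\varphi$, build $T_L$ from the pair of Lemma 7 and the filters of Lemma 8, and output $G=G(T_L)$. Since $m\le d_L\le m^{O(1)}$, this takes polynomial time, and $\log n=\Theta(\log m)$ by (4).

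If $\varphi$ is a Yes-instance, Lemmas 1 and 3(iii) show that every outcome has
$$\nu_v(G)=\nu_e(G)\ge Ld_L .$$

If $\varphi$ is a No-instance, then with probability at least $1-2^{-m}-Lm^{-1/2}$ the pair is tight and all the filters are opaque. We have $d_0\ge m$ and $L^2\ge\log m$. So Lemmas 1 and 5 show that, with probability $1-o(1)$,
$$\nu_v(G)=\nu_e(G)\le\frac{1403\,d_L}{\log m}.$$

The ratio of the two bounds is $\frac{L\log m}{1403}=\Omega(\frac{\log^2n}{\log\log n})$. Suppose an approximation algorithm as in the theorem exists for a sufficiently small $\gamma$. Run it on $G$, and accept if it finds more than $1403d_L/\log m$ cycles. This test accepts every Yes-instance and rejects a No-instance with probability $1-o(1)$. By Theorem 2, NP $\subseteq$ coRP, which implies NP = ZPP. □
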